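# Neuronal Capacity in Every Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity of a neuron is the binary logarithm of the number of functions it can compute. Baldi and Vershynin showed that a polynomial threshold gate with $N$ inputs and fixed degree $d$ has capacity $(1+o(1))N^{d+1}/d!$. We determine the capacity to within $o(1)$ bits, uniformly for all $1\le d\le N$. Equivalently, the number of polynomial threshold functions is asymptotic to the Schläfli–Cover bound in every degree.

## 1 Introduction

The capacity of a finite class $A$ of functions is $\log_2|A|$, the number of bits needed to name one of its members [5]. For a threshold gate, counting regions of a hyperplane arrangement gives an upper bound, which would be exact if the inputs were in general position. The vertices of the cube are far from general position, and the problem is to find how much capacity this costs. We prove that the cost tends to zero bits, whatever the degree. This is Conjecture 8.2 of [6].

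## 2 Threshold Functions, Binary Words and Notations

Let $T_d[N,1]$ count the functions $\operatorname{sign}p$, where $p$ is a real polynomial of degree at most $d$ with no zero on the cube. Let $C_d[N,1]=\log T_d[N,1]$. Logarithms, entropies $H$ and divergences $\mathrm{KL}$ are binary. We use the cube $\{0,1\}^N$, which does not change the count, and put
$$M=2^N,\qquad D=\binom N{\le d},\qquad \overline T_d[N]=2\binom{M-1}{\le D-1}.$$
When discussing spans and independence, we identify a point with its vector of $D$ monomials.

A *word* is a function $\mathbb F_2^N\to\mathbb F_2$, identified with its support. The Reed–Muller code $RM(N,m)$ consists of the words of degree at most $m$. Its nonzero words have size at least $2^{N-m}$. For a space $W$ of words, $W(Y)$ is the subspace supported in $Y$. The average word of a space covers half of the support of the space.

A *relation* is a set of points whose vectors sum to zero modulo 2. The relations form $RM(N,N-d-1)$. Every set that is dependent over $\mathbb R$ contains a nonzero relation.

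The *top form* of a word of $RM(N,m)$ is its class in $\Lambda^m=RM(N,m)/RM(N,m-1)$. Translations fix top forms. The only nonzero spaces of words invariant under the affine group are the Reed–Muller codes [9], so $\Lambda^m$ is irreducible.

**Proposition 2.1** *Let a group act on a finite vector space $\Lambda$ whose nonzero invariant subspaces have dimension at least $B$. Let $\phi$ be an invariant, nondecreasing, supermodular function of subspaces, with $\phi(0)=0$. Then $\phi(V)\le\phi(\Lambda)\dim V/B$.*

**Proof:** By supermodularity, the maximizers of $\phi(V)/\dim V$ are closed under sums. The largest one is therefore invariant. $\square$

We apply this to $\mathbb E\dim(U\cap V)$ and to $H(X\mid X\bmod V)$, where the subspace $U$ or the vector $X$ has an invariant law. Side information is allowed. In particular, passing from $\Lambda^m$ to a linear quotient cannot decrease the mean dimension of $U$, or the entropy of $X$, per coordinate.

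## 3 The Capacity of Single Threshold Neurons

### 3.1 Linear Threshold Functions

The bound $T_d[N,1]\le\overline T_d[N]$ is classical [8, 6]. For $d=1$, Zuev [25] proved $C_1[N,1]\sim N^2$. Kahn, Komlós and Szemerédi [13] determined it within $O(N)$ bits, and Xie [24] proved $T_1[N,1]\sim\overline T_1[N]$.

### 3.2 Polynomial Threshold Functions

Baldi and Vershynin [5, 6] found the leading term of the capacity for fixed $d$. Anthony [3] proved $C_d[N,1]\sim\log\overline T_d[N]$ for all $d$, with relative error $O(\log^2N/N)$. His additive error is $O(N^2)$ bits for $d\le10^{-4}N$, and $O_\varepsilon(D)$ bits for $d\le(1/2-\varepsilon)N$. He also proved $T_d[N,1]\sim2^M$ for $d\ge N/2$ [4]. We show that the additive error vanishes throughout.

**Theorem 3.1** *As $N\to\infty$, uniformly for $1\le d\le N$,*
$$T_d[N,1]=(1-o(1))\,\overline T_d[N],\qquad\text{that is,}\qquad C_d[N,1]=1+\log\binom{2^N-1}{\le D-1}-o(1).$$

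For fixed $d$ this reads $C_d[N,1]=(D-1)N-\log(D-1)!+1+o(1)$.

By [24] and [4], we may assume $2\le d<N/2$. We fix an arbitrary such sequence $d=d(N)$. Following [6], which builds on [2], we first work modulo 2. Call a subset of $E$ *balanced* if its size is within $\gamma|E|$ of $|E|/2$.

**Theorem 3.2** *There is $w_0=w_0(N,d)\ge0$ such that the following hold for every fixed integer $t$ and fixed $\gamma>0$.*

1. *With probability $1-o(1)$, every nonzero word of $RM(N,d)$ that vanishes on a random $(D+t)$-set is balanced in its complement.*
2. *With probability $1-M^{-\omega(1)}$, every relation of size greater than $w_0$ in a random $(D+t)$-set is balanced in it.*
3. *With probability $1-o(1)$, every nonzero relation of size at most $2w_0$ has at least three points outside a random $(D-1)$-set.*

Section 4 deduces Theorem 3.1, and Sections 5 and 6 prove Theorem 3.2. Related work, which we do not use, concerns independence at fixed degree [16] and the scaling of erasure decoding [26].

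## 4 From Binary Words to Real Hyperplanes

### 4.1 Two Lemmas

The first lemma uses the conditioning device of [17] to reach a first-moment computation modulo a prime power, as in [23]. Divisibility of minors is also the tool of [24].

**Lemma 4.1** *For every $\tau>0$ and all large $t$, there is $\gamma>0$ with the following property. Let $X\in\mathbb Z^t$ be random, and suppose every nonempty sum of its coordinates is odd with probability within $\gamma$ of $1/2$. Then $t$ independent copies of $X$ are linearly independent with probability at least $1-\tau$.*

**Proof:** By coupling, we may assume that $X\bmod2$ is uniform. Choose $q=2^j$, $u$, $p$ and $t$ in this order, each sufficiently large. Draw $t$ copies conditioned to form a basis modulo 2. Let $\xi_1,\dots,\xi_t\in\mathbb Z/q$ be the coordinates of a fresh copy in this basis. Their parities are independent and uniform.

Order the coordinates randomly. The mean entropy of the next coordinate, given the first $r$, decreases with $r$ and is at most $j$. For some $r\le pu$, it drops by at most $j/p$ between $r$ and $r+u$. Let $\Theta$ be the first $r$ coordinates and $J$ the next $u$ indices. Given $\Theta$, the law of $\xi_J$ has mean divergence at most $uj/p$ from the product of its marginals. Also, $\Theta$ carries on average at most $puj/(t-pu)$ bits about each remaining parity. By Pinsker's inequality, the law of $\xi_J$ is on average arbitrarily close to a mixture of product laws whose factors have uniform parity.

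Consider a $u\times u$ matrix over $\mathbb Z/q$ with independent rows from such a mixture, and its kernel vectors having an odd entry. Reducing modulo 2, one with fewer than $u/4$ odd entries exists with probability at most $\binom u{\le u/4}2^{-u}$. Each factor gives mass at least $1/q$ to an even value and to an odd value. Its nontrivial Fourier coefficients therefore have modulus at most some $c_q<1$. So the expected number of the other kernel vectors is at most $q^u(1/q+c_q^{u/4})^u\le2$. Each has $q/2$ odd multiples, so one exists with probability at most $4/q$.

Thus replacing the basis vectors indexed by $J$ with fresh copies gives a singular matrix with arbitrarily small probability. The law of that matrix is within $2^{-u}$ of the law of $t$ independent copies. $\square$

The second lemma is a weighted form of Beck's theorem [7].

**Lemma 4.2** *Let $\mu$ be a finitely supported measure of mass at most 1 on the real projective plane, and let $g\ge2$. The pairs $x\ne z$ whose line $L$ satisfies $16g^2\max(\mu(x),\mu(z))\le\mu(L)\le\alpha$ have $\mu^2$-measure $O(1/g)+g\alpha^2$.*

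**Proof:** Work in an affine chart containing the support. Polynomial partitioning [11], whose proof is unchanged for weighted points, gives a curve of degree at most $g$ whose complementary cells have mass $O(g^{-2})$. Lines inside the curve contribute at most $g\alpha^2$.

For any other line, let $m_L$ be the total mass of its atoms of mass at most $\mu(L)/16g^2$. The line contributes at most $m_L^2$. If $m_L\le\mu(L)/g$, its pairs of distinct points have mass at least $(g-1)m_L^2$. Such lines therefore contribute $O(1/g)$ in total.

Otherwise each of these atoms has mass at most $m_L/16g$. At most $g$ of them lie on the curve, and the rest lie in at most $g+1$ cells. By Cauchy–Schwarz, the distinct pairs on $L$ that share a cell have mass at least $m_L^2/8g-m_L^2/16g$. All pairs sharing a cell have mass $O(g^{-2})$, so these lines also contribute $O(1/g)$. $\square$

### 4.2 Proof of Theorem 3.1

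Let $S$ be a random $(D-1)$-set. Let $Z$ be the set of cube points in its real span, and let $s=|Z\setminus S|$.

*Step 1: $S$ is independent and $s=o(M)$, with high probability.* Fix a large $t$. Average $(-1)^{f(x)}$ over the words $f$ vanishing on a random $(D-t-1)$-set. By part 1 of Theorem 3.2, a further random point $x$ lies in the binary span with probability at most $2^{-t-1}+o(1)$. By symmetry, this is the expected fraction of a random $(D-t)$-set covered by relations. By parts 2 and 3, with high probability any nonzero relation covers at least a third. So the set is independent with probability at least $1-2^{1-t}-o(1)$.

On that event, the integer polynomials vanishing on the set form a lattice with a basis $f_1,\dots,f_t$ that is independent modulo 2. By part 1, Lemma 4.1 applies to $(f_i(x))_i$, with $x$ uniform outside the set. Letting $t$ grow, we find that $D$ random points are independent with probability $1-o(1)$. This proves the claim.

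*Step 2: extra points use almost all of $S$.* Let $\mathcal E$ be the event that $S$ is independent and $s\ge\sqrt D$. For $z\in S$, let $\zeta_z$ be the fraction of $Z\setminus S$ lying in the span of $S\setminus\{z\}$. We claim that $\mathbb E[1_{\mathcal E}\zeta_z]\to0$ for uniform $z\in S$.

On $\mathcal E$, draw distinct $y_1,\dots,y_t$ from $Z\setminus S$, and put $S^+=S\cup\{y_1,\dots,y_t\}$. By part 2 and a union bound over $M^t$ choices, with high probability all relations in $S^+$ of size greater than $w_0$ are balanced.

Suppose $S$ satisfies part 3. For each subset of $\{y_1,\dots,y_{i-1}\}$, at most one $y_i$ completes it, together with points of $S$, to a relation of size at most $w_0$. Indeed, the sum of two such relations would violate part 3. Hence the probability that $\mathcal E$ holds and $S^+$ contains a nonzero unbalanced relation is $o(1)$.

A basis of the lattice of integer dependencies on $S^+$ assigns a vector $X(z)\in\mathbb Z^t$ to each $z\in S^+$. Deleting $t$ points from $S^+$ leaves a basis of $Z$ exactly when their vectors $X$ are independent. Given $S^+$, the tuple $(y_i)$ is uniform among such tuples. Moreover, $y_1$ is spanned by $S\setminus\{z\}$ exactly when $X(z),X(y_2),\dots,X(y_t)$ are dependent. When all nonzero relations are balanced, Lemma 4.1 bounds the probability of this by $\tau/(1-\tau)+o(1)$. The claim follows.

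*Step 3: $\mathbb P(\mathcal E)\to0$.* Remove two random points $x,z$ from $S$ and take the quotient by the span of the rest. This is a three-dimensional space. The uniform measure on the cube, restricted to nonzero images, gives a measure $\mu$ on the projective plane. The conditional law of $(x,z)$ has bounded density with respect to two uniform points.

On $\mathcal E$, the line through $x,z$ has mass between $s(1-\zeta_x)/M$ and $(s+2)/M$. The two atoms have masses at most $(1+s\zeta_z)/M$ and $(1+s\zeta_x)/M$. Steps 1 and 2 and Lemma 4.2 give $\mathbb P(\mathcal E)=O(1/g)+o(1)$ for every $g$.

*Step 4: counting.* Order the cube. A *broken circuit* is a minimal real dependent set with its least element removed. The number $T_d[N,1]$ of regions equals the number of sets containing no broken circuit [20]. Exactly half of these sets avoid the least point of the cube.

Choose the order randomly. With high probability $S$ is independent and $s<\sqrt D$. By parts 2 and 3, each $y\in Z\setminus S$ then forms with $S$ a circuit of size at least $D/3$, again with high probability. Thus $S$ contains a broken circuit with probability at most $3/\sqrt D+o(1)$. This remains $o(1)$ after conditioning on $S$ avoiding the least point, an event of probability at least $1/2$. The bound passes to random subsets of $S$ of every size. Hence $T_d[N,1]\ge(1-o(1))\,2\sum_{j<D}\binom{M-1}j$. $\square$

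## 5 Degrees Away from the Center

In this section $2\le d\le N/2-N^{4/5}$. Write $\mathcal C=RM(N,d)$, $\beta=1/2-d/N$ and $R=D/M\le e^{-2N^{3/5}}$. The *bias* of $f$ is the mean of $(-1)^f$. Put
$$j_0=\lceil10\beta^{-1}\ln(\beta^{-1}\ln N)\rceil,\quad \varepsilon=2^{-j_0},\quad \eta=\varepsilon^3,\quad\tau=\eta^8,\quad\sigma=\tau^5,\quad w_0=\varepsilon^2D/2.$$
Then $\varepsilon=o(\beta)$, $j_0=o(\beta N)$, $j_0e^{-\beta j_0/2}\to0$ and $\sigma D/N\to\infty$.

Wei's theorem [22] says that, among sets of a given size, a lexicographic initial segment has the least binary rank. Place the segment, or its complement, in a subcube and average over translates of a basis of that subcube. For a set $A$ of density $a\le2^{-j}$ we obtain
$$\operatorname{rk}A\ge2^ja\binom{N-j}{\le d}\ge(1+\beta)^jaD,\qquad \dim\mathcal C(A)\le2^ja\binom{N-j}{\le d-j}\le(1-2\beta)^jaD,\tag{1}$$
where the first chain requires $j\le\beta N$.

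A word is determined by its values on a basis. Choosing the basis greedily by entropy gives, for any random $F\in\mathcal C$,
$$H(F)\le\int_0^1\dim\mathcal C(\{x:H(F(x))>s\})\,ds.\tag{2}$$

### 5.1 Biased Words

**Lemma 5.1** *Let $F\in\mathcal C$ be random, with $|\operatorname{bias}F|\ge\eta$. There is a randomized function $\Pi$ of $F$, with $I(\Pi;F)\le\sigma D$, such that $u(x)=\mathbb E[(-1)^{F(x)}\mid\Pi]$ satisfies, for uniform $x$,*
$$H(F\mid\Pi)\le D\big(1-\mathbb P(|u(x)|\ge\tau)+O(\tau)\big).$$

**Proof:** For $d\le N^{1/10}$ we use the argument of [14]. The majority of $O(d/\eta^2)$ suitably chosen derivatives $F(x)+F(x+v)$, or its negation, differs from $F$ on less than a $2^{-d-1}$ fraction of the cube. Random directions show this. The majority determines $F$, so $H(F)\le1+O(d/\eta^2)\binom N{\le d-1}\le\sigma D$. Take $\Pi=F$.

Otherwise split the variables into $k=\lceil8\beta^{-2}\ln(1/\sigma)\rceil$ nearly equal blocks. Here $d/k\gg\ln(k/\sigma)$. The mean degree of a monomial is at least $d/2$, so fixing one block leaves a code of dimension at most $e^{-d/4k}D$.

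Let $\Pi_r$ consist of $r$ uniform points and the values of $F$ at all points that agree with one of them on some block. For some $r\le1/\sigma$, the mean entropy of $F(x)$ drops by at most $\sigma$ from $\Pi_r$ to $\Pi_{r+1}$. Take $\Pi=\Pi_r$. It satisfies the information bound, and we condition on it from now on.

Two uniform points differ in every block with probability at least $1/2$. Mixing their blocks then gives an affine $k$-cube. Let $X$ be the restriction of $F$ to this cube, and let $\Delta=\sum_yH(X_y)-H(X)$. Every vertex other than $y$ shares a block with the antipode of $y$. Hence $\mathbb E\Delta\le2\sigma2^k$.

Let $i\le(1-\beta)k/2$, so that $\dim RM(k,i)\le\sigma2^k$. Put $W=X\bmod RM(k,i)$. Let $X'$ be an independent copy of $X$ given $W$, and let $c=X+X'$. Given $c$, the bit $X_y$ is uniform whenever $c_y=1$. Therefore
$$\tfrac12\sum_yu(y)^2\,\mathbb P(c_y=1)\le\sum_yI(X_y;c)\le\Delta+H(c)\le\Delta+\sigma2^k.$$
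Since $H(X_y\mid W)\le\sqrt{2\mathbb P(c_y=1)}$, the mean of $H(X_y\mid W)1_{|u(y)|\ge\tau}$ is $O(\tau)$. Averaging over translates of a basis bounds the mean of $H(X\mid W)$ by
$$\dim RM(k,i)\,\big(1-\mathbb P(|u|\ge\tau)+O(\tau)\big).\tag{3}$$

Take affine coordinates $(y,z)$, with a uniform origin, in which $y$ runs along the cube. Write $F=\sum_Jz^JF_J(y)$ and reveal the fibers $z=1_J$ in order of $|J|$. Each fiber is already known modulo $RM(k,d-|J|)$, and these dimensions sum to $D$.

The fibers with $d-|J|>(1-\beta)k/2$ account for at most $2\sigma D$. Indeed, a random monomial has degree at most $d-\beta k/4$ with probability at most $(1-2\beta)^{\beta k/4}$. It has $y$-degree at least $(1/2-3\beta/4)k$ with probability at most $e^{-\beta^2k/8}$. Apply (3) to the other fibers. $\square$

**Lemma 5.2** *With probability $1-M^{-\omega(1)}$, every nonzero word of $\mathcal C$ vanishing on a random set of size at least $(1-\tau)D$ has $|\operatorname{bias}|<\eta$.*

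**Proof:** It suffices to treat $\lceil(1-\tau)D\rceil$ independent points. Suppose that with probability at least $2^{-\sigma D}$ a word $F$ with bias in $\mathcal I$ vanishes on them, where $\mathcal I$ is $[-1,-\eta]$ or $[\eta,1-\eta]$. Condition on this event and apply Lemma 5.1.

Let $x^*$ be a random sample point. Given $\Pi$, its mean divergence from uniform is $O(\sigma)$. Given $F$, it is at most $H(F)/D+O(\tau)$. Test the latter divergence against the function $2\cdot1_{F(x)=0}/(1+u^+(x))$, whose mean is at most 1. With Pinsker's inequality this gives
$$H(F\mid\Pi)\ge D\big(1-\mathbb E\log(1+u^+)-O(\tau)\big).\tag{4}$$
Comparison with Lemma 5.1 yields $\mathbb E[(1-u^+)1_{|u|\ge\tau}]=O(\tau)$.

Let $a$ be the density of $\{u\ge1-\sqrt\tau\}$. On average, $a$ is within $O(\sqrt\tau)$ of $\mathbb E_xu\in\mathcal I$, and (4) gives $H(F\mid\Pi)\ge D(1-\mathbb Ea-O(\sqrt\tau))$. By (1) with $j=1$, this set has rank at least $(a+\beta\min(a,1-a))D$. Now (2) gives $\mathbb E\min(a,1-a)=O(\tau^{1/4}/\beta)=o(\eta)$. This contradicts the choice of $\mathcal I$.

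It remains to treat words of density below $\eta/2$. We use derivatives, as in [14, 19]. Let $\lambda_j$ be the least number such that there are at most $2^{\lambda_j\omega D}$ words of density at most $\omega=2^{-j}$, for all pairs $(N,d)$ with $d/N\le1/2-\beta$.

Let $F$ be uniform among these words. Choose $v\ne0$ such that $F(x)F(x+v)$ has mean at most $\omega^2$. The derivative $G$ in direction $v$ is a word of $RM(N-1,d-1)$ of density at most $2\omega$. So $H(G)\le(1-2\beta)\lambda_{j-1}\omega D$.

Given $G$, let $m(s)$ be the density of points outside $G$ where $F$ has entropy greater than $s$. Then $\mathbb E\int m(s)\,ds=O(j\omega^2)$. By (1), the integrand of (2) is at most $(4\omega(1-2\beta)^{j-2}+2m(s))D$. With $\theta=1-\beta/2$ we get $\lambda_j\le\theta\lambda_{j-1}+O(\theta^j)$. Since $\lambda_1\le2$, we have $\lambda_j=O(j\theta^j)=o(1)$ for $j\ge j_0$.

A dyadic union bound gives failure probability at most $N\exp(-2^{-d}D/4)$. This suffices because $2^{-d}D\ge(N/2d)^d\gg N$. $\square$

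### 5.2 Short Relations

**Lemma 5.3** *For $N/2\le w\le\varepsilon^2D$ and large $N$, there are at most $(64R)^{-w}$ minimal relations of size $w$.*

**Proof:** Define $L\to\infty$ by $64L^3=(1+\beta)^{j_0}$. For $\eta\le b\le\varepsilon$, apply Lemma 5.1 to a uniform word of bias at least $b$. For each $\Pi$, either $\{|u|\ge\tau\}$ has density at least $Lb$, or $\{|u|\ge1/4L\}$ has density at least $b/2$. One alternative has probability at least $1/2$. Lemma 5.1 in the first case, and (1) and (2) in the second, show that at most $2^{D-LbD/4}$ words have bias at least $b$. The same holds for negative bias.

The vectors of $v$ independent points sum to zero with probability $\mathbb E_{f\in\mathcal C}(\operatorname{bias}f)^v$. Summing over dyadic $b\in[\eta,\varepsilon]$ bounds this by
$$\eta^v+2\sum_b(2b)^v2^{-LbD/4}+2^{1-L\varepsilon D/4}.$$
For $\varepsilon^2D/2\le v\le2\varepsilon^2D$ this is $(o(v/D))^v$. So there are at most $(o(1)/R)^v$ relations of each such size.

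We transfer this bound to size $w$ by doubling. Let $a_0$ be a uniform minimal relation of size $w$. Let $a_{i+1}=a_i+a_i'$, where $a_i'$ is an independent copy, and put $v_i=2^iw$. Let $\nu_i$ be the mean nullity of the list of $v_i$ points used to form $a_i$.

Nonzero invariant subspaces of the dual space of $\mathcal C$ have dimension at least $B=\binom Nd\ge2\beta D$. Proposition 2.1 gives $\nu_{i+1}\le2\nu_i+v_i^2/B$. Since $\nu_0=1$, we have $\nu_i/v_i\le1/w+v_i/B$. Also $H(a_i\cap a_i')\le3Nv_i^2/M\le v_i^2/B$. The sum and the intersection determine the union, in which $a_i$ is a relation. Hence
$$H(a_{i+1})\ge2H(a_i)-\nu_{i+1}-v_i^2/B.$$

Stop when $\varepsilon^2D\le v_i<2\varepsilon^2D$. Then $H(a_i)/v_i\ge H(a_0)/w-3$. Cancellations remove at most $v_i^2/M$ points on average, so $|a_i|\ge v_i/2$ with probability $1-O(R)$. The count above gives $H(a_i)/v_i\le\log(1/R)-\omega(1)$, and the lemma follows. $\square$

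**Proof of Theorem 3.2 in this range:** Part 1 follows from Lemma 5.2.

For part 3, a given $w$-set has at most two points outside the random set with probability at most $w^2R^{w-2}$. Lemma 5.3 handles $w\ge N/2$. If $w<N/2$, then $8\le2^{d+1}\le w$ and $R=M^{-1+o(1)}$. Since $d\ge2$, affine functions restrict to a self-orthogonal code on a relation. So the relation lies in the affine span of half of its points. There are at most $M^{w/2}2^{w^2/4}\le M^{5w/8}$ such relations, and $w-2\ge3w/4$. The union bound tends to zero.

For part 2, set aside $n=\lfloor\tau D/2\rfloor$ random points of the set. An unbalanced relation of size greater than $w_0$ meets them, with probability at least $1/2$, in $w$ points where $w\ge\varepsilon^2n/4$ and $|w/n-1/2|\ge\gamma/2$. These $w$ points sum into the binary span of the points not set aside. Suppose the latter satisfy Lemma 5.2. Averaging over the words that vanish on them bounds the expected number of such subsets by
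$$\sum_w\binom nw(1-2R)^{-w}(\eta^w+2^{t-n})=M^{-\omega(1)}.$$
The factor $(1-2R)^{-w}$ accounts for sampling without replacement. $\square$

## 6 Degrees Near the Center

Near the center the gain in (1) is too small. Instead we show that an unbalanced word produces a word of lower degree sooner than is possible. The parameters of Section 5 are no longer in force.

### 6.1 Random Supports

Let $|m-N/2|=O(N^{4/5})$, $\mathcal C=RM(N,m)$ and $\mathcal C^-=RM(N,m-1)$. Put
$$B=\binom Nm,\qquad b=\frac BM,\qquad q=1-\frac{\dim\mathcal C}M,\qquad\bar q=\min(q,1-q),\qquad\|Y\|=\frac{|Y|}{qM}.$$
Standard binomial estimates give $cN^{-1/2}\le b/\bar q=O(N^{-1/5})$ and $\log(2/\bar q)=O(Nb^2/\bar q^2)$.

Let $E_t$ contain each point independently with probability $q+tb$, coupled to increase with the *time* $t$. *Thinning* means deleting points independently to reach an earlier time. Set
$$\ell=\lceil10\log N\rceil,\qquad\eta=\ell^{-4},\qquad K=\lfloor N^{0.1}\rfloor,\qquad I=\lfloor K/2-N^{0.08}\rfloor.$$
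The symbol $\delta$ denotes any quantity $O(N^{-c})$ with $c>0$ absolute, so it absorbs powers of $\ell$. For $i,k\le K$, the code $RM(N-k,m-i)$ has parameters $b'=(1+\delta)b$ and $q'=q+(i-k/2+\delta(i+k))b$.

Suppose $f$ depends on $n$ independent bits of variance at most $v$, and each bit changes it by at most 1. The martingale bound $\ln\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\lambda^2vn$, for $|\lambda|\le1$, gives concentration. It also shows that under any law of divergence $\Delta$ from the product law,
$$\text{the mean of }f\text{ changes by }O(\sqrt{vn\Delta}+\Delta).\tag{5}$$

**Lemma 6.1** *(a) We have $\mathbb E\dim\mathcal C(E_0)\le\delta B$ and $\mathbb E\dim\mathcal C(E_{-\eta/4})\le e^{-N^{0.1}}B$.*

*(b) Fix a density and a size $w$. Consider the words of $RM(N-k,m)$ of size at most $w$ supported in a random set of that density. Let $r_k$ be the mean relative dimension of the span of their top forms. If $r_\ell\le1/2$, then for $k=0$ a nonzero such word exists with probability at most $M2^{-N^{10}}$. In particular, this bounds $\mathbb P(\mathcal C(E_{-\ell})\ne0)$.*

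**Proof:** Part (a) follows the method of [15]. Let $Mh(p)$ be the derivative of the mean dimension at density $p$. Then $\int_0^qh=\int_q^1(1-h)$. Also, $h$ is the probability of an increasing event with a transitive symmetry group on $M-1$ coordinates. Talagrand's inequality [21] gives
$$p(1-p)h'\ge c\,h(1-h)\,\frac{\log M}{\log(2/p(1-p))}.$$
So on $[\bar q/2,1-\bar q/2]$, the log-odds of $h$ increase at least $L=c'(\bar q/b)^2$ times as fast as those of $p$. Whichever side of $1/2$ contains $h(q)$, one of the two equal integrals is $O(\bar q/L)=\delta b$. It follows that $h(q-\eta b/8)\le1/2$. Integrating once more gives the second bound.

For (b), the restrictions of a word to two parallel hyperplanes have the same top form. The two halves of the random set are independent. Two applications of Proposition 2.1 give $r_k\le r_{k+1}^2$. A nonzero word can be raised to degree exactly $m$ by multiplying it by variables, which only shrinks it. So the probability is at most $Mr_0$. For the last assertion take $w=M$ and use (a). $\square$

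Let $O$ be an affine subspace of codimension $K$. The *slab* of a word of degree at most $m$ on $O$ is its class modulo degree $m-I-1$. For $Y\subseteq O$, let $\mathcal C_O(Y)$ and $\mathcal C_O^-(Y)$ be the words on $O$, supported in $Y$, of degrees at most $m$ and $m-I-1$.

Let $|t|\le2\ell$. Thin $E_t$, or $E_t\cap O$, to time $-\ell$ of the code concerned. By Lemma 6.1, except with probability $2^{-N^9}$, the conditional mean dimension that remains is at most 1, for every $O$. A deletion lowers dimension by at most 1. So for all $Y\subseteq E_t$, respectively $Y\subseteq E_t\cap O$,
$$\dim\mathcal C(Y)\le4\ell B\|Y\|,\qquad\dim\mathcal C_O(Y)\le(1+\delta)\tfrac K2B\|Y\|,\qquad\dim\mathcal C_O^-(Y)\le\delta KB\|Y\|,\tag{6}$$
up to an additive 1. We may also assume $|E_t\cap O|\le(1+\delta)q|O|$.

Call a random set *admissible* if its law has density at most $2^{N^3}$ with respect to such an $E_t$. The exceptional event and additive terms $2^{O(K)}$ are negligible for admissible sets, since all main terms below exceed $2^{-\ell^9}B$. We omit them.

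As $O$ ranges over a parallel class, the slab of a word of $\mathcal C$ is a polynomial of degree at most $I$ in $K$ variables. Hence
$$\text{all its slabs on a parallel class are determined by }e^{-N^{0.06}}B\text{ bits.}\tag{7}$$

### 6.2 Small Entropy Gives a Subspace

**Lemma 6.2** *Let $F\in\mathcal C$ and side information $\Sigma$ have a jointly affine-invariant law. Suppose that, given $\Sigma$, the top form of $F$ on a subspace of codimension at most $N^{0.02}$ has entropy $e$ per coordinate. Then the slab of $F$ on $O$ has conditional entropy at least $(1-\delta)eKB/2^{K+1}$.*

**Proof:** Let $G(y,z)$ be a restriction of $F$, with $y\in\mathbb F_2^k$. Let $e_s$ be the entropy per coordinate of its part of degree $m-s$, given the higher parts and $\Sigma$. Define $e'_j$ likewise for $G(0,z)$. Let $b_j$ count the $z$-monomials of degree $m-j$.

Reveal the coefficients of $G$ of $z$-degree at least $m-i$ in two ways. Revealing them by total degree gives a lower bound on their entropy, by Proposition 2.1. Revealing them by $z$-degree gives an upper bound, since the part of $z$-degree $m-j$ has degree at most $j$ in $y$. Thus
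$$\sum_{j\le i}b_j\sum_s\binom k{j-s}e_s\le\sum_{j\le i}b_j\binom k{\le j}e'_j.$$
Suppose $e_0+\dots+e_s\ge(s+1)e$ for all $s\le s_0$. Let $i<k/2$ and $r=i/(k-i)$. The inner sum on the left is at least $(1-r^{s_0+1})e\binom k{\le j}$. Partial summation with the decreasing weights $1/\binom k{\le j}$ gives
$$e'_0+\dots+e'_i\ge(1-\delta)(1-r^{s_0+1})(i+1)e.$$
Apply this first with $s_0=0$, $k=\lfloor N^{0.06}\rfloor$ and all $i\le N^{0.04}$. Apply it again with $s_0=\lfloor N^{0.04}\rfloor$, $i=I$, and $k$ chosen to reach codimension $K$. $\square$

Let $U(Y)$ be the space of top forms of $\mathcal C(Y)$. Apply the lemma to a uniform word of $\mathcal C(gY)$, with a random affine map $g$ as side information. With (6) we obtain, for all $Y\subseteq E_t$,
$$\dim U(Y)\le(1+\delta)B\|Y\|.\tag{8}$$
The same bound holds for the degree-$m$ code on a hyperplane containing $Y$.

The next lemma uses two theorems.

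* **Samorodnitsky's inequality** (see [12]). For a binary linear code $W$ and a random set $E$ of density $\lambda$, we have $\log\sum_{f\in W}(2^\lambda-1)^{|f|}\le\mathbb E\dim W(E)$. By Fourier positivity, the same bound holds for the sum over any coset of $W$.
* **The entropic Balog–Szemerédi–Gowers and polynomial Freiman–Ruzsa theorems** [10, Appendix A and Theorem 1.8]. Together they give the following. If $X,X'$ and $Z=X+X'$ in $\mathbb F_2^n$ have equal entropy, there are subspaces $V_Z$ with $H(X\bmod V_Z\mid Z)=O(I(X;X'))$ and $\mathbb E\dim V_Z\le H(X)+O(I(X;X'))$.

The idea of applying the Freiman–Ruzsa theorem to layers of Reed–Muller codes comes from [1].

**Lemma 6.3** *Let $F\in\mathcal C(E)$ be random, with $E$ admissible. Suppose $e\ge2^{-2\ell^8}$ and $e\ge2\min(\mathbb E\|F\|,\mathbb E\|E\setminus F\|)$. Then a randomized function $\Pi$ of $F$ determines a space $\mathcal C^-\subseteq P\subseteq\mathcal C$ with*
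$$\mathbb E\dim(P/\mathcal C^-)\le(1+\delta)eB,\qquad I(\Pi;F)+H(F\bmod P\mid\Pi)\le\delta eB.$$

**Proof:** Applying a random affine map, recorded in $\Pi$, makes the law invariant. Apply Samorodnitsky's inequality to $\mathcal C_O(E\cap O)$, or to its translate by the word $E\cap O$. Use the thinning behind (6), for which $1-\lambda=(1+\delta)Kb/2q$. Since $-\log(2^\lambda-1)=(2+\delta)(1-\lambda)$, we get
$$H(F|_O\mid E\cap O)\le(1+\delta)eKB/2^{K+1}.$$
By (7) and admissibility, the mutual informations between the slabs and the sets $E\cap O$ sum over a parallel class to at most $\delta eB$. So the same bound holds for the unconditional entropy of the slab. By Lemma 6.2, the top form in codimension $k=\lfloor N^{0.02}\rfloor$ has entropy at most $(1+\delta)e$ per coordinate.

Write the top form of $F$ as $X_0+\sum_{j\le k}y_jX_j+\cdots$, omitting terms of higher degree in $y$. Let $\pi$ be the projection onto $(X_0,\dots,X_k)$, and let $n$ be the number of coordinates of $X_1$. By Proposition 2.1, $H(X_1\mid X_0)\le(1+\delta)en$. The entropies $H(X_{i+1}\mid X_0,\dots,X_i)$ decrease. So for some $i\le\sqrt k$, with $\Sigma=(X_0,\dots,X_i)$,
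$$I(X_j;X_{j'}\mid\Sigma)=O(en/\sqrt k)\qquad(j>j'>i).$$
Given $\Sigma$, all pairs among $X_j$, $X_{j'}$ and $X_j+X_{j'}$ have the same law, by linear changes of $y$.

For each $j>i$, independently sample $Z_j$ from the law of $X_j+X_{j'}$ given $(\Sigma,X_j)$, where $j'>i$ is another index. The variables $\Sigma,(Z_j)$ carry $O(en\sqrt k)$ bits about $F$. They determine a subspace $V=0\oplus\bigoplus_{j>i}V_{Z_j}$ of mean dimension at most $(1+\delta)e\operatorname{rk}\pi$. Modulo $V$, the projected form has conditional entropy $O(en\sqrt k)$.

Repeat this in $\lceil\ell^9B/\operatorname{rk}\pi\rceil$ independent random coordinate systems, and let $P/\mathcal C^-$ be the intersection of the spaces $\pi^{-1}V$. The information and entropy costs add up to $\delta eB$. By Proposition 2.1, each repetition takes the mean dimension $x$ of the intersection to at most $x-(x/B)\operatorname{rk}\pi+(1+\delta)e\operatorname{rk}\pi$. This gives the dimension bound. $\square$

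### 6.3 Lowering the Degree

**Lemma 6.4** *Fix $\gamma>0$. Let $|t|\le\ell$ and $\rho\ge2^{-\ell^8}$. Assume either $\rho\le\eta^2$, or $t=0$ and $|\rho-1/2|\ge\gamma$. Suppose $\mathcal C(E_t)$ contains a word with $\|F\|=\rho$ with probability $p_0\ge2^{-N^2}$. Then, with probability at least $p_0/M^3$, the space $\mathcal C^-(E_{t+1-\eta})$ contains a word with $\eta^5\rho\le\|G\|\le\eta^{-5}\rho$.*

**Proof:** Suppose the conclusion fails. Outside an event that is negligible under the conditioning below, the words of $\mathcal C^-(E_{t+1-\eta})$ with $\|G\|\le\eta^{-5}\rho$ all have $\|G\|<\eta^5\rho$. They are therefore closed under addition, and by (6),
$$\text{they form a space of dimension at most }\eta^4\rho B.\tag{9}$$

*Step 1: a space of words.* Condition on the existence of $F$, and apply Lemma 6.3 with $e=\min(2\rho,1-\gamma)$. Condition further on $\dim(P/\mathcal C^-)\le(1+\eta)eB$, which has probability at least $\eta/2$. The entropy $H(F\bmod P\mid\Pi)$ and the mean divergence of $E_t$ from its product law, given $\Pi$, are still $\delta\rho B$.

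Let $G$ be a word supported in $E_s$, with $s\ge t$, chosen without looking beyond time $s$. For $0<u\le1$,
$$H(G\mid E_{s+u},\Pi)\ge uB\,\mathbb E\|G\|-\delta\rho B.\tag{10}$$
Indeed, given $(E_{s+u},\Pi)$, the set $E_s$ has mean divergence $\delta\rho B$ from a thinning. Given also $G$, it lies in an event of thinning probability at most $2^{-uB\|G\|}$.

Put $E^*=E_{t+1-2\eta}$ and $\mu=\eta^{-3}\rho$. Let $\mathcal B$ be the event that $P(E^*)$ has a word $G$ with $\mu<\|G\|\le2\mu$, and set $G=0$ otherwise. By (9), at most $2^{3\rho B}$ words of $P(E_{t+1-\eta})$ have $\|G\|\le2\mu$. Thus (10), with $u=\eta$, gives $\mathbb P(\mathcal B)=O(\eta^2)$.

Off $\mathcal B$, the words of $P(E^*)$ with $\|G\|\le\mu$ form a space $Q$ with $\|\operatorname{supp}Q\|\le2\mu$. On $\mathcal B$ put $Q=0$. Off $\mathcal B$, two candidates for $F$ that agree modulo $P$ differ by a word of $Q$. So (10), applied to $F$, gives $\mathbb E\dim Q(E_{t+\eta})\ge(1-o(1))\eta\rho B$.

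Let $E^*_s$ be an independent thinning of $E^*$ to time $t+s$, and let $w(s)=\mathbb E\dim Q(E_s^*)/B$. By (5), applied given $(E^*,\Pi)$ to the points of $\operatorname{supp}Q$, we have $w(\eta)\ge\eta\rho/2$. The function $w$ is convex, and differentiation gives
$$w'(s)=(1+\delta)\,\mathbb E\|\operatorname{supp}Q(E_s^*)\|.$$
By (6), $w'(\eta)\ge\eta^2\rho$. By (9) and the bound on $P$, $w'(3\eta)\le3\rho$. Hence there is $s\in[2\eta,3\eta]$ with $w'(s-\eta^5)\ge(1-\eta)\kappa_0$, where $\kappa_0=w'(s)$.

*Step 2: near equality in (8).* Apply Lemma 6.3 again, to a uniform word of $Q(E_s^*)$, with parameter $(1+\delta)\kappa_0$. Let $\tilde P$ be the resulting space and put $\tilde Q=Q\cap\tilde P$. The lemma shows that $\tilde Q(E_s^*)$ has mean codimension $\delta\rho B$ in $Q(E_s^*)$.

Define $\tilde w\le w$ from $\tilde Q$, using fresh thinnings. By (5), $\tilde w(s)\ge w(s)-\delta\rho$. Comparing with time $s-\eta^5$ gives $\tilde w'(s)\ge(1-2\eta)\kappa_0$. On the other hand, (9) gives $\tilde w(1-2\eta)\le(1+\eta)\kappa_0$.

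Put $\epsilon=\sqrt\eta=\ell^{-2}$. By convexity, both $\tilde w(1-\epsilon)$ and $\tilde w'(1-\epsilon)$ equal $(1+O(\epsilon))\kappa_0$. At this time, let $Y$ be the support of the thinned space and let $uB$ be the dimension of its top forms. Then $u\le(1+\eta)e$ always. For a suitable constant $C$, we also have $\mathbb E[u-(1-C\epsilon)\|Y\|]\ge2\eta^3\rho$.

Using (8) and fixing the size of $Y$, we find $\kappa$ with $\eta^4\rho\le\kappa\le(1+o(1))e$ such that, with probability at least $2^{-N^3}$, the set $E=E_{t+1}$ contains a set $Y$ with
$$\|Y\|=\kappa,\qquad\dim U(Y)\ge(1-O(\epsilon))\kappa B.\tag{11}$$

*Step 3: $Y$ is nearly the trace of a fixed set.* Now condition only on this event, and choose $Y$ uniformly among the sets satisfying (11). Let $Z_O(Y)$ be the space of slabs of $\mathcal C_O(Y\cap O)$.

Fix $2N$ linear subspaces of codimension $K$ such that each nonzero vector lies in at most half of them. A random choice works. Write $\sum'_O$ for the sum over all their cosets, divided by $NK$. By (6), $\sum'_O\dim Z_O(Y)\le(1+\delta)\kappa B$.

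Sample $r=\lceil2^{N^{0.01}}\rceil$ uniform words of $\mathcal C(Y)$ and record their slabs on these cosets. By (7), the record has at most $2^{-N^{0.05}}B$ bits. Let $Y'$ be an independent copy of $Y$ given the record.

There are at most $2^{N^2B/2^K}$ possibilities for $Z_O(Y')$. Indeed, if $q\le1/2$, the set $Y'\cap O$ has at most $2\bar q|O|$ points. Otherwise, that many point constraints define $\mathcal C_O(Y'\cap O)$. All $r$ sampled slabs lie in $Z_O(Y')$. By a union bound, the space from which they were sampled meets $Z_O(Y')$ in mean codimension $O(N^2B/2^Kr)$. Lemma 6.2 now gives
$$\mathbb E{\sum_O}'\dim(Z_O(Y)\cap Z_O(Y'))\ge(1-O(\epsilon))\kappa B.$$

Consider the 2-Lipschitz function
$$\Phi(E)=\max_{Y\subseteq E,\ \|Y\|\le\kappa}\Big[\min(\dim U(Y),\kappa B)+{\sum_O}'\dim(Z_O(Y)\cap Z_O(Y'))\Big].$$
Its mean is at least $(2-O(\epsilon))\kappa B$. By (5) and the size of the record, this remains true for some fixed $Y'$ when $E$ has its unconditioned product law. We use that law from now on, and let $Y=Y(E)$ be a maximizer. Both terms in $\Phi$ are, on average, within $O(\epsilon\kappa B)$ of their upper bounds.

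Let $Y_O$ be the maximizer after resampling $E$ outside $O$. Both $Z_O(Y)$ and $Z_O(Y_O)$ nearly contain $Z_O(Y')$, so $\mathbb E\sum'_O\dim(Z_O(Y)\cap Z_O(Y_O))\ge(1-O(\epsilon))\kappa B$. Mapping a pair of words with equal slabs to their sum shows that
$$\dim(Z_O(Y)\cap Z_O(Y_O))\le\dim\mathcal C_O(Y\cap Y_O\cap O)+\dim\mathcal C_O^-((Y\cup Y_O)\cap O).\tag{12}$$
By (6), the sum of $\mathbb E\|Y\cap Y_O\cap O\|$ over a parallel class is, on average, at least $(1-O(\epsilon))\kappa$.

We now use a variance argument in the manner of [18]. Given $x\in E$, let $g_x$ be the indicator of $x\in Y$, with mean $u_x$. Expand $g_x$ in the orthogonal product basis. Any other point shares at most half of the cosets through $x$. So the average over these cosets of $\mathbb E\big[\mathbb E[g_x\mid E\cap O]^2\big]$ is at most $(u_x+u_x^2)/2$. Since $\sum_xu_x\le(1+\delta)\kappa M$, we conclude that $\sum_xu_x(1-u_x)=O(\epsilon\kappa M)$. The fixed set $A=\{x:u_x\ge1/2\}$ therefore satisfies
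$$|A|\le(1+O(\epsilon))\kappa M,\qquad\mathbb E\|Y\mathbin\triangle(A\cap E)\|=O(\epsilon\kappa).\tag{13}$$

*Step 4: $U(Y)$ is nearly fixed.* Let $E'$ be an independent copy of $E$, and let $H$ be a random affine hyperplane. Let $E''$ agree with $E$ on $H$ and with $E'$ off $H$. Write $U,U',U''$ for the top-form spaces of the three maximizers.

By (13), and by (8) on the two halves, the restrictions of $U+U''$ and of $U'+U''$ to $H$ each have mean dimension at most $(1+O(\epsilon))\kappa B/2$. Since $E''$ is independent of $H$, Proposition 2.1 shows that the restriction of $U''$ has mean dimension at least $(1-O(\epsilon))\kappa B/2$. So the restriction of $U+U'$ has mean dimension at most $(1+O(\epsilon))\kappa B/2$. Another use of Proposition 2.1 gives
$$\mathbb E\dim(U+U')\le(1+O(\epsilon))\kappa B.\tag{14}$$

*Step 5: translation.* For uniform $v$, put $\tilde Y=Y(E+v)+v\subseteq E$. By (13), $\mathbb E\|Y\cap\tilde Y\|\le\kappa^2+O(\epsilon\kappa)$. Translations fix top forms, so by (14) both $U(Y)$ and $U(\tilde Y)$ nearly equal $U'$. Their intersection has mean dimension at least $(1-O(\epsilon))\kappa B$. As in (12),
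$$\mathbb E\dim\mathcal C(Y\cap\tilde Y)+\mathbb E\dim\mathcal C^-(Y\cup\tilde Y)\ge(1-O(\epsilon))\kappa B.\tag{15}$$

If $\kappa\ge\eta$, then $t=0$. Thinning to time 0 and using Lemma 6.1(a) bounds the first term by $(\kappa^2+O(\epsilon\kappa))B$. The second term is $\delta B$, because $E$ is at time 0 for $\mathcal C^-$. This contradicts $\kappa\le1-\gamma/2$.

If $\kappa<\eta$, the first term is $o(\kappa B)$ by (6). Thinning to time $t+3/4$ reduces the second by at most $(1+\delta)\kappa B/2$. So with probability at least $1/M$, a subspace of $\mathcal C^-$ of dimension $\kappa B/4$ survives. By (6) it contains a word with $\kappa/40\ell\le\|G\|\le2\kappa$. This is the conclusion we supposed to fail. $\square$

**Proof of Theorem 3.2 for $d>N/2-N^{4/5}$:** Put $\rho_0=2^{-\ell^7}$. Consider $RM(N-\ell,m)$ at density $q$, which is time $(1+\delta)\ell/2$ for that code. Suppose a word with $\rho_0<\|F\|\le2\rho_0$ appears with probability at least $1/4$.

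Apply Lemma 6.4 repeatedly, fixing the size of the word each time. Each application lowers the time, measured for the current code, by at least $\eta/2$. Within $4\ell^5$ applications the time is below $-\ell$. Meanwhile $\|F\|$ stays within a factor $2^{\ell^6}$ of $\rho_0$, and the probability stays above $2^{-N^2}$. This contradicts Lemma 6.1(b).

Hence, with probability at least $3/4$, the words with $\|F\|\le\rho_0$ form a space whose support has norm at most $2\rho_0$. By (6), $r_\ell\le1/2$ for this size threshold. Lemma 6.1(b) shows that $\mathcal C(E_0)$ has no word with $0<\|F\|\le2^{-\ell^8}$, except with probability $M2^{-N^{10}}$.

Next suppose that $\mathcal C(E_0)$ has a larger word with $|\|F\|-1/2|\ge\gamma$, with probability at least $M2^{-N^2}$. By Lemma 6.4, a word of $\mathcal C^-$ with $\|G\|\ge2^{-2\ell^8}$ appears by time $-\eta/2$ of that code, with probability at least $2^{-2N^2}$. At time $-\eta/4$, Lemma 6.1(a) and concentration bound the dimension by $2e^{-N^{0.1}}B$, except with probability $2^{-N^3}$. Each word of the stated size survives thinning to time $-\eta/2$ with probability at most $\exp(-\eta2^{-2\ell^8}B/5)$. The union bound gives a contradiction.

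Finally, $|E_0|=qM+t$ has probability at least $1/M$ for each fixed integer $t$. Condition on this event. Taking $m=d$ gives part 1, and taking $m=N-d-1$ gives part 2 with $w_0=0$. Part 3 is then empty. $\square$

## 7 Conclusion

In every degree, a threshold neuron on the Boolean cube has the capacity it would have on inputs in general position, up to a vanishing number of bits. The proof shows that random sets of the critical size support only balanced binary words, and transfers this to real hyperplanes. It gives no explicit rate for the $o(1)$ term when $2\le d<N/2$, and finding that rate is left open.
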